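# An Inverse Problem for the Attouch-Théra Duality

Claude

*Autonomous unpublished manuscript*

We ask when two prescribed equations are the primal and the dual of one sum of two operators, and how far they determine the two terms. In a reflexive Banach space, two maximal monotone operators that are strongly monotone with constants $\alpha,\beta$ are dual to each other whenever $\alpha\beta\ge4$, and $4$ is the best constant. For proper closed convex functions $h$ and $k$, consider the linear perturbations that attain their minimum, normalized to be $0$. Every such perturbation of $h$ is Fenchel dual to every such perturbation of $k$ if and only if $h(x)+k(y)-2\langle x,y\rangle$ is convex. In a Hilbert space, two closed convex functions whose primal and dual objectives are continuous quadratic forms are themselves quadratic. The analogous statement for monotone operators fails in the plane.

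*Keywords:* Attouch-Théra duality, Fenchel duality, inverse problem, maximal monotone operators, continued fractions, Riccati equation.

*2020 Mathematics Subject Classification:* 47H05, 49N15, 52A41.

## 1. Introduction

The duality principle of Attouch and Théra [3] associates with the equation

$$Cx:=Ax+Bx\ni0 \tag{1.1}$$

the equivalent equation

$$Dy:=A^{-1}y-B^{-1}(-y)\ni0. \tag{1.2}$$

The operator $D$ depends on how $C$ has been split, and it may behave much better than $C$. This raises the converse question. *If $C$ and $D$ are prescribed, do they come from a pair $(A,B)$, and do they determine it?*

For positive numbers, $a+b=c$ and $1/a+1/b=d$ mean that $a$ and $b$ are the roots of $z^2-cz+c/d$. They exist exactly when $cd\ge4$, and they are determined once we say which is the larger. We prove nonlinear versions of both facts.

Let us first recall what is known. Work on the duality principle, such as [4], starts from $A$ and $B$ and compares the solution sets of (1.1) and (1.2). Recovering two positive matrices from two of their means is the inverse mean problem of [1] and [8]. For positive matrices our question becomes a Riccati equation, whose solvability and extreme solutions are classical ([2], [6]), as is the description of Riccati solutions by projections [13]. Molchanov [9] studied continued fractions of convex functions built from conjugation and addition. Our problem leads to continued fractions with *subtraction*, which in general preserves neither convexity nor lower semicontinuity. We know of no earlier treatment of the question for general convex functions or monotone operators.

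In section 3 we work in a reflexive Banach space. If $C$ and $D$ are maximal and strongly monotone, with constants whose product is at least $4$, we show that they come from maximal monotone $A$ and $B$. No other relation between $C$ and $D$ is needed, and both may be multivalued.

Section 4 treats the variational problem

$$f+g=h,\qquad f^*+g^*(-\,\cdot)=k. \tag{1.3}$$

Our main result is Theorem 4.1. It states that (1.3) is solvable for all normalized linear perturbations of $h$ and $k$ having minimizers if and only if

$$(x,y)\mapsto h(x)+k(y)-2\langle x,y\rangle\quad\text{is convex.}$$

This condition replaces $cd\ge4$ and involves no smoothness or coercivity. For a single pair with attained minima equal to $0$ it is sufficient but not necessary. Under this condition, section 4.2 characterizes the "larger root" and the "smaller root". Section 4.3 shows that, for continuous quadratic data on a Hilbert space, the Riccati equation gives all the convex solutions of (1.3).

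## 2. Preliminaries and notations

Throughout, $X$ is a real reflexive Banach space. For $m\in\mathbb Z$ we set $X_m=X$ if $m$ is even and $X_m=X^*$ if $m$ is odd. The pairing is written in either order. The proper lower semicontinuous convex functions on $X$ form the class $\Gamma_0(X)$. We write $R(T)$ for the range of an operator, and

$$\widetilde Tx:=-T(-x),\qquad \check f(x):=f(-x).$$

An operator $T$ is *$\alpha$-strongly monotone* if $\langle x-x',u-u'\rangle\ge\alpha\|x-x'\|^2$ whenever $u\in Tx$ and $u'\in Tx'$.

Let $C:X\rightrightarrows X^*$ and $D:X^*\rightrightarrows X$. A *splitting* of $(C,D)$ is a pair of maximal monotone operators $A,B:X\rightrightarrows X^*$ such that

$$A+B=C,\qquad A^{-1}+\widetilde B^{-1}=D.$$

A *splitting* of $(h,k)\in\Gamma_0(X)\times\Gamma_0(X^*)$ is a pair $f,g\in\Gamma_0(X)$ satisfying (1.3). Two symmetries will be useful.

- *Exchange.* $(A,B)$ splits $(C,D)$ if and only if $(B,A)$ splits $(C,\widetilde D)$. Likewise, $(f,g)$ splits $(h,k)$ if and only if $(g,f)$ splits $(h,\check k)$.
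- *Translation.* Replacing $(A,B)$ by $(A(\cdot+x_0)-y_0,\ B(\cdot+x_0)+y_0)$ turns $(C,D)$ into $(C(\cdot+x_0),D(\cdot+y_0))$. The same holds for functions, with $y_0$ read as a linear form.

We use the following classical facts.

**(F1)** A strongly monotone maximal monotone operator on $X$ is onto, and a continuous, everywhere defined monotone map is maximal [14, Chapter 32].

**(F2)** If $h\in\Gamma_0(X)$, then $h(x)=\sup\{\langle x,u\rangle-h^*(u)\mid u\in R(\partial h)\}$ for all $x$ [5].

**(F3)** If $h\in\Gamma_0(X)$, then $\partial h$ is maximal monotone and determines $h$ up to a constant [11].

## 3. The abstract result

### 3.1. The converse duality principle

**Theorem 3.1.** *Let $C:X\rightrightarrows X^*$ and $D:X^*\rightrightarrows X$ be maximal monotone, and strongly monotone with constants $\alpha,\beta>0$ such that $\alpha\beta\ge4$. Then $(C,D)$ has exactly one splitting in which $B$ is an everywhere defined $\frac\alpha2$-Lipschitz map. It also has exactly one in which $A$ is such a map.*

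**Proof.** By exchange, it suffices to prove the first assertion. Lower $\beta$ to $4/\alpha$ and multiply the norm of $X$ by $\sqrt{\alpha/2}$. Then $\alpha=\beta=2$, and the condition on $B$ is that it be nonexpansive. By (F1) and translation, we may assume that $0$ is the unique zero of $C$ and of $D$.

Set $C_0=C$, $C_{-1}=D$ and $C_{m+2}=\widetilde C_m$. Let $\mathcal N_m$ be the set of monotone nonexpansive maps $X_m\to X_{m+1}$ vanishing at $0$.

For $S\in\mathcal N_{m+1}$, the operator $C_{m+1}-S$ is $1$-strongly monotone. It is maximal, because adding $S$ to a monotone extension of it gives a monotone extension of $C_{m+1}$. By (F1), its inverse belongs to $\mathcal N_m$. We may therefore consider the recursion

$$B_m=(C_{m+1}-B_{m+1})^{-1},\qquad B_m\in\mathcal N_m. \tag{3.1}$$

*An estimate.* The following argument is familiar from second order difference inclusions [10]. Let $(B_m)_{0\le m\le N}$ and $(B_m')_{0\le m\le N}$, with terms in $\mathcal N_m$, satisfy (3.1) for $0\le m<N$. Put $w_0=w_0'=x$, $w_{m+1}=B_mw_m$ and $w'_{m+1}=B'_mw'_m$. Then $\|w_m\|\le\|x\|$ and

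$$w_{m-1}+w_{m+1}\in C_mw_m\qquad(1\le m\le N),$$

and likewise for $w'$. By strong monotonicity, $d_m=\|w_m-w_m'\|$ satisfies $2d_m\le d_{m-1}+d_{m+1}$. Since $d_0=0$, this gives $d_1\le d_{N+1}/(N+1)$, so

$$\|B_0x-B_0'x\|\le\frac{2\|x\|}{N+1}. \tag{3.2}$$

The same estimate holds from any starting index.

*Existence.* Put $B_m^{(0)}=0$ and $B_m^{(n+1)}=(C_{m+1}-B_{m+1}^{(n)})^{-1}$. By (3.2), $B_m^{(n)}$ converges uniformly on bounded sets to some $B_m\in\mathcal N_m$. The graph of $C_{m+1}$ is closed, so the limits satisfy (3.1). They also satisfy $B_{m+2}=\widetilde B_m$, as the iterates do.

Take $B=B_0$ and $A=C-B_0$. Both are maximal monotone. By (3.1), $A^{-1}=B_{-1}$ and $\widetilde B^{-1}=B_{-2}^{-1}=D-B_{-1}$. Hence $(A,B)$ is a splitting.

*Uniqueness.* Let $(A,B)$ be a splitting with $B$ nonexpansive and everywhere defined. Then $A=C-B$. The point $y=-B0$ lies in $A0$, so $0\in Dy$ and $y=0$. Thus $B\in\mathcal N_0$, $A^{-1}\in\mathcal N_{-1}$ and $\widetilde B^{-1}=D-A^{-1}$. The sequence defined by $B_0'=B$, $B_{-1}'=A^{-1}$ and $B'_{m+2}=\widetilde{B'_m}$ therefore satisfies (3.1) for every $m$. Letting $N\to\infty$ in (3.2) gives $B=B_0$. □

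**Corollary 3.2.** *Let $C$ and $D$ be strongly monotone maximal monotone operators on $X$ and $X^*$. For all large $t$, the equation $tDy\ni0$ is an Attouch-Théra dual of $Cx\ni0$.*

### 3.2. Geometrical interpretation

Suppose that $C$ and $D$ are single valued and everywhere defined, and let $(A,B)$ be a splitting. Then $A$ and $B$ are bijections. The vertical move $(x,y)\mapsto(x,y-Cx)$ carries the graph of $A$ onto that of $-B$, and the horizontal move $(x,y)\mapsto(x+Dy,y)$ carries it back. So the graph of $A$ is a union of orbits of

$$y_{j+1}=y_j-Cx_j,\qquad x_{j+1}=x_j+Dy_{j+1}\qquad(j\in\mathbb Z). \tag{3.3}$$

When $X=\mathbb R$, the data are the signed lengths of the vertical and horizontal chords between two curves. Such zigzags are a classical tool for reconstructing plane sets from X-rays [7].

**Remark 3.3.** The constant $4$ cannot be lowered. Take $X=\mathbb R$, $C=\alpha I$ and $D=\beta I$, and suppose that a splitting exists. The map $x_j\mapsto x_{j+1}=A^{-1}(-Bx_j)$ is strictly decreasing, so the differences $x_j-x_j'$ along two distinct orbits alternate in sign. By (3.3), their absolute values satisfy $d_{j-1}+d_{j+1}=(\alpha\beta-2)d_j$. If $\alpha\beta<4$, we obtain a positive, strictly concave sequence on $\mathbb Z$, which is impossible.

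Particular pairs may still split below the threshold. The rotations of the plane by $\pm\theta$, with $0<\theta<\pi/2$, split $C=D=(2\cos\theta)I$.

## 4. The variational case

### 4.1. A converse to Fenchel-Moreau-Rockafellar duality

For $h\in\Gamma_0(X)$ and $u\in R(\partial h)$, set

$$h_u:=h-\langle\cdot,u\rangle+h^*(u).$$

This function has minimum $0$, attained at the solutions of $\partial h(x)\ni u$.

**Theorem 4.1.** *For $h\in\Gamma_0(X)$ and $k\in\Gamma_0(X^*)$, the following are equivalent:*

(a) *$(h_u,k_v)$ has a splitting for all $u\in R(\partial h)$ and $v\in R(\partial k)$;*

(b) *the function $h(x)+k(y)-2\langle x,y\rangle$ is convex on $X\times X^*$.*

The proof requires three lemmas.

**Lemma 4.2.** *If $(h,k)$ has a splitting, then for all $x,x',y,y'$,*

$$h(x)+h(x')+k(y)+k(y')\ge\langle x-x',y-y'\rangle. \tag{4.1}$$

**Proof.** Add the Fenchel-Young inequalities for $f$ at $(x,y)$ and $(x',y')$, and for $g$ at $(x,-y')$ and $(x',-y)$. □

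For $x,x'\in\operatorname{Dom}h$, put $J_h(x,x')=h(x)+h(x')-2h(\frac{x+x'}2)$. The function in (b) is lower semicontinuous, so it is convex if and only if it is midpoint convex. Since $y$ and $y'$ may be interchanged, (b) is equivalent to

$$J_h(x,x')+J_k(y,y')\ge|\langle x-x',y-y'\rangle| \tag{4.2}$$

for all $x,x'\in\operatorname{Dom}h$ and $y,y'\in\operatorname{Dom}k$. In particular, (b) is unchanged if either function is translated, reflected, or perturbed by a continuous affine function.

For $x,x'\in\operatorname{Dom}h$, let $\rho_h(x,x')$ be the largest $r\ge0$ such that $t\mapsto h(x+t(x'-x))-r^2t^2$ is convex on $[0,1]$.

**Lemma 4.3.** *If* (b) *holds, then for $x,x'\in\operatorname{Dom}h$ and $y,y'\in\operatorname{Dom}k$,*

$$|\langle x'-x,y'-y\rangle|\le\rho_h(x,x')\,\rho_k(y,y').$$

**Proof.** Call the left side $\kappa$. The functions $a(s)=h(x+s(x'-x))$ and $b(t)=k(y+t(y'-y))$ are convex and continuous on $[0,1]$. Write $\Delta_\sigma a(s)=a(s+\sigma)-2a(s)+a(s-\sigma)$ for $\sigma>0$ and $s\pm\sigma\in[0,1]$. Then $\rho_h(x,x')^2$ is the infimum of $\Delta_\sigma a(s)/(2\sigma^2)$, and (4.2) gives

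$$\Delta_\sigma a(s)+\Delta_\tau b(t)\ge4\kappa\sigma\tau. \tag{4.3}$$

Let $r>\rho_h(x,x')$ and $r'>\rho_k(y,y')$. Choose $s,\sigma$ with $\Delta_\sigma a(s)\le2r^2\sigma^2$. In the identity

$$\Delta_\sigma a(s)=\sum_{|j|<n}(n-|j|)\,\Delta_{\sigma/n}a(s+j\sigma/n),$$

the weights add up to $n^2$. So for every $n$, some second difference of $a$ with step $\sigma/n$ is at most $2r^2(\sigma/n)^2$. The same holds for $b$, with $r'$ and steps $\tau/n'$.

Now (4.3) yields $r^2\lambda+r'^2/\lambda\ge2\kappa$ for all $\lambda=\sigma n'/(\tau n)$. These numbers are dense in $(0,\infty)$. Letting $\lambda\to r'/r$ gives $rr'\ge\kappa$. □

As in section 3, set $h_0=h$, $h_{-1}=k$ and $h_{m+2}=\check h_m$. Through $f_0=f$ and $f_1=g^*$, the splittings of $(h,k)$ correspond exactly to the sequences $f_m\in\Gamma_0(X_m)$ with

$$f_m+f_{m+1}^*=h_m,\qquad f_{m+2}=\check f_m\qquad(m\in\mathbb Z). \tag{4.4}$$

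We shall solve (4.4) under the assumption

$$(\mathcal H)\qquad \text{(b) holds},\qquad h\ge h(0)=0,\qquad k\ge k(0)=0.$$

Every pair $(h_m,h_{m+1})$ then satisfies (4.2). Hence Lemma 4.3 applies to it, and

$$\ell_m(x,y):=\tfrac12h_m(x)+\tfrac12h_{m+1}(y)-\langle x,y\rangle$$

is convex. Write $\rho_m=\rho_{h_m}$. For $(x,y)\in\operatorname{Dom}\ell_m$, put $r=\rho_m(0,x)$ and $r'=\rho_{m+1}(0,y)$. Then for $s,t\in[0,1]$,

$$\begin{aligned}\ell_m(sx,ty)={}&\tfrac12(sr-tr')^2+\tfrac12\big[h_m(sx)-r^2s^2\big]\\&+\tfrac12\big[h_{m+1}(ty)-r'^2t^2\big]+st\big[rr'-\langle x,y\rangle\big].\end{aligned} \tag{4.5}$$

*The last three terms are nonnegative and nondecreasing in $s$ and $t$.* Indeed, the first two of them are convex, vanish at $0$ and have a nonnegative right derivative there. The third is covered by Lemma 4.3. In particular $\ell_m\ge0$, that is, $(\frac12h_{m+1})^*\le\frac12h_m$.

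Let $\mathcal D_m$ be the set of functions $\varphi$ on $X_m$ such that $\frac12h_m\le\varphi\le h_m$ and $\varphi-\frac12h_m$ is convex on $\operatorname{Dom}h_m$. We do not require them to be lower semicontinuous. If $\varphi\in\mathcal D_{m+1}$, then $0\le\varphi^*\le\frac12h_m$, and we define

$$T_m\varphi=h_m-\varphi^*\ \text{ on }\operatorname{Dom}h_m,\qquad T_m\varphi=+\infty\ \text{ elsewhere.}$$

**Lemma 4.4.** *Under $(\mathcal H)$, $T_m$ is an order preserving map from $\mathcal D_{m+1}$ into $\mathcal D_m\cap\Gamma_0(X_m)$.*

**Proof.** Order preservation and the bounds $\frac12h_m\le T_m\varphi\le h_m$ are immediate. On $\operatorname{Dom}h_m$ we have the dynamic programming formula

$$(T_m\varphi-\tfrac12h_m)(x)=\inf_{y\in\operatorname{Dom}h_{m+1}}\big\{\ell_m(x,y)+(\varphi-\tfrac12h_{m+1})(y)\big\}. \tag{4.6}$$

The expression in braces is jointly convex, so $T_m\varphi\in\mathcal D_m$.

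It remains to prove lower semicontinuity. Let $x_n\to x$ with $T_m\varphi(x_n)\le c$. Then $h_m(x_n)\le2c$, so $x\in\operatorname{Dom}h_m$. The function

$$G=\varphi+\varphi^*(x)-\langle x,\cdot\rangle$$

has infimum $0$. Fix $\varepsilon>0$ and $y$ with $G(y)\le\varepsilon$.

Let $y'\in\operatorname{Dom}\varphi$ and $r'=\rho_{m+1}(y,y')$. The function $t\mapsto G(y+t(y'-y))-\frac12r'^2t^2$ is convex on $[0,1]$. Evaluating it at $t=1/4$ and using $G\ge0$, we get

$$G(y')\ge\tfrac38r'^2-3\varepsilon.$$

With $r_n=\rho_m(x,x_n)$, Lemma 4.3 now gives

$$\begin{aligned}\langle x_n,y'\rangle-\varphi(y')&=\varphi^*(x)+\langle x_n-x,y'\rangle-G(y')\\&\le\varphi^*(x)+\langle x_n-x,y\rangle+r_nr'-\tfrac38r'^2+3\varepsilon.\end{aligned}$$

Since $r_nr'-\frac38r'^2\le\frac23r_n^2$, taking the supremum over $y'$ yields

$$\varphi^*(x_n)\le\varphi^*(x)+\langle x_n-x,y\rangle+\tfrac23r_n^2+3\varepsilon.$$

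On the other hand, the definition of $r_n$, used at $t=1/3$, gives

$$h_m(x_n)\ge3h_m\big(x+\tfrac13(x_n-x)\big)-2h_m(x)+\tfrac23r_n^2.$$

The terms in $r_n^2$ cancel on subtraction, and therefore

$$c\ge3h_m\big(x+\tfrac13(x_n-x)\big)-2h_m(x)-\varphi^*(x)-\langle x_n-x,y\rangle-3\varepsilon.$$

Let $n\to\infty$, using the lower semicontinuity of $h_m$, and then let $\varepsilon\to0$. We obtain $T_m\varphi(x)\le c$. □

**Proof of Theorem 4.1.** Assume (a). Take $x,x'\in\operatorname{Dom}h$ and $y,y'\in\operatorname{Dom}k$, and apply (4.1) to $(h_u,k_v)$. By (F2),

$$\inf_{u\in R(\partial h)}\big(h_u(x)+h_u(x')\big)=J_h(x,x'),$$

and similarly for $k$. This gives (4.2), hence (b).

Assume (b). After a translation, $(h_u,k_v)$ satisfies $(\mathcal H)$, so it suffices to solve (4.4) under $(\mathcal H)$. Define

$$f_m^{(0)}=h_m,\qquad f_m^{(n+1)}=T_mf_{m+1}^{(n)}. \tag{4.7}$$

By Lemma 4.4, $f_m^{(n)}$ decreases to a function $f_m^+\in\mathcal D_m$, and $f_{m+2}^+$ is the reflection of $f_m^+$. The conjugate of an infimum is the supremum of the conjugates, so $f_m^+=T_mf_{m+1}^+$. Applying Lemma 4.4 once more shows that $f_m^+\in\Gamma_0(X_m)$. Thus $(f_m^+)$ solves (4.4). □

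Recall that $h$ is *supercoercive* if $h(x)/\|x\|\to\infty$ as $\|x\|\to\infty$.

**Corollary 4.5.** *Let $h\in\Gamma_0(X)$ and $k\in\Gamma_0(X^*)$ be supercoercive. The pair $(\partial h-u,\partial k-v)$ has a splitting by two subdifferentials for every $(u,v)\in X^*\times X$ if and only if* (b) *holds.*

**Proof.** Both $\partial h$ and $\partial k$ are onto. If (b) holds, the functions $f_m^+\ge\frac12h_m$ constructed above are supercoercive, so $g$ and $f^*$ are finite and continuous. The Moreau-Rockafellar sum rule then applies to both identities in (1.3).

Conversely, let $(\partial f,\partial g)$ split $(\partial h_u,\partial k_v)$. By (F3), $f+g=h_u+c$ and $f^*+g^*(-\,\cdot)=k_v+c'$ for some constants $c,c'$. Take a minimizer $x$ of $h_u$ and $y\in\partial f(x)\cap(-\partial g(x))$. Then $y$ minimizes $k_v$, and the Fenchel-Young equalities give $c+c'=0$. Hence $(f-c,g)$ splits $(h_u,k_v)$, and Theorem 4.1 applies. □

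**Remark 4.6.** Condition (b) does not imply strong convexity. On $\ell^2$ it holds for $h(x)=\sum a_nx_n^2$ and $k(y)=\sum y_n^2/a_n$, with arbitrary $a_n>0$.

The perturbations in (a) cannot be omitted. On $\mathbb R$, the functions $f=g=x^4$ split a pair $(h,k)$ with $k$ finite and $\rho_h(0,1)=0$. By Lemma 4.3, this pair fails (b).

### 4.2. The two extreme splittings

A constant can always be moved from $f$ to $g$. When $h(0)=0$, we call a splitting *normalized* if $f(0)=0$.

**Theorem 4.7.** *Assume $(\mathcal H)$. There is exactly one normalized splitting $(f^+,g^+)$ satisfying $f\ge\max(g,\check g)$, and exactly one $(f^-,g^-)$ satisfying $g\ge\max(f,\check f)$. Every normalized splitting satisfies*

$$f^-\le f\le f^+,\qquad g^+\le g\le g^-.$$

**Proof.** By exchange, it suffices to prove the assertions about $(f^+,g^+)$. We take the splitting obtained from (4.7).

Let $(f,g)$ be normalized, with associated sequence $(f_m)$. From $f(0)=g(0)=0$ we get $f^*,g^*\ge0$. Since $k(0)=0$, both conjugates vanish at $0$, and so $f,g\ge0$. Hence $f_m\le h_m$ by (4.4), and induction gives $f_m\le f_m^{(n)}$ for all $n$. Therefore $f_m\le f_m^+$, which means $f\le f^+$ and $g\ge g^+$.

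The condition $f\ge\max(g,\check g)$ says that $f_m\ge f_{m+1}^*$ for all $m$. It holds for $(f_m^+)$, because $(f_{m+1}^+)^*\le\frac12h_m\le f_m^+$.

Suppose that it holds for $(f_m)$. Then $\operatorname{Dom}f_m=\operatorname{Dom}h_m$, and on this set $V_m=f_m-\frac12h_m$ is nonnegative. As in (4.6),

$$V_m(x)=\inf_y\{\ell_m(x,y)+V_{m+1}(y)\}. \tag{4.8}$$

The functions $V_m^+=f_m^+-\frac12h_m$ satisfy the same relation.

Fix $x\in\operatorname{Dom}h$ and $\varepsilon>0$. By (4.8), there is a sequence $w_0=x,w_1,w_2,\dots$ with

$$\sum_{m\ge0}\ell_m(w_m,w_{m+1})\le V_0(x)+\varepsilon.$$

We now bring this sequence to $0$ at a small extra cost. Let $r_m=\rho_m(0,w_m)$. By (4.5), $\sum(r_m-r_{m+1})^2<\infty$. The Cauchy-Schwarz inequality, applied to the tails of this series, gives $r_N^2/N\to0$.

Put $t_m=1$ for $m\le N$. For $N<m\le2N$, choose $t_m\in[0,1]$ such that

$$t_mr_m=\min\{r_m,\ (2-m/N)\,r_N\},$$

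with $t_m=0$ if $r_m=0$. Then $t_{2N}=0$, and for $N\le m<2N$,

$$(t_mr_m-t_{m+1}r_{m+1})^2\le(r_m-r_{m+1})^2+r_N^2/N^2.$$

Using (4.8) for $V^+$, the equality $V_{2N}^+(0)=0$, and the monotonicity of the last three terms in (4.5), we obtain

$$V_0^+(x)\le\sum_{m=0}^{2N-1}\ell_m(t_mw_m,t_{m+1}w_{m+1})\le V_0(x)+\varepsilon+\frac{r_N^2}{2N}.$$

Hence $f^+\le f$, and so $f=f^+$. Starting from the index $1$ gives $f_1=f_1^+$ in the same way, that is, $g=g^+$. □

### 4.3. Quadratic data

Let $H$ be a Hilbert space. For a bounded self-adjoint operator $S$, write $q_S(x)=\frac12\langle Sx,x\rangle$. A quadratic form has many decompositions into nonquadratic convex terms. Requiring the dual objective to be quadratic excludes all of them.

**Theorem 4.8.** *Let $C,D$ be bounded positive semidefinite self-adjoint operators on $H$. If $(f,g)$ is a normalized splitting of $(q_C,q_D)$, then $f$ and $g$ are continuous quadratic forms.*

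*More precisely, if a splitting exists, a linear change of variable reduces the data to $C=D=M\ge2I$. The normalized splittings are then exactly the pairs $(q_A,q_{M-A})$ with*

$$A=\tfrac12M+\big(P-\tfrac12I\big)(M^2-4I)^{1/2}, \tag{4.9}$$

*where $P$ is an orthogonal projection commuting with $M$.*

Formula (4.9) is the usual description of the solutions of a Riccati equation (compare [6], [13]). The new assertion is that there are no other convex solutions. We need one more lemma.

**Lemma 4.9.** *Let $S\ge I$ be a bounded self-adjoint operator with $\operatorname{Ker}(S-I)=\{0\}$. Every nonempty closed convex set $K$ with $-SK\subset K$ is a linear subspace.*

**Proof.** Suppose that $\langle z,\cdot\rangle\le c$ on $K$, and let $v\in K$. The spectral theorem gives a signed measure $\mu$ on $[1,\|S\|]$ with $\langle z,S^jv\rangle=\int\lambda^j\,d\mu$ and $\mu(\{1\})=0$. For small $|t|$,

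$$\sum_{j\ge0}\big(c-\langle z,(-S)^jv\rangle\big)t^j=\frac c{1-t}-\int\frac{d\mu(\lambda)}{1+t\lambda}.$$

The coefficients are nonnegative. By Pringsheim's theorem [12, §7.21], such a series has a singularity at $t=R$ if its radius of convergence $R$ is finite. The right side is holomorphic near $[0,1)$, so $R\ge1$.

Setting $t=-1/\zeta$, we see that $\int(\zeta-\lambda)^{-1}d\mu(\lambda)$ extends holomorphically to $|\zeta|>1$. By the Stieltjes inversion formula, $\mu$ vanishes on $(1,\infty)$. Thus $\mu=0$ and $\langle z,v\rangle=0$.

It follows that every closed half-space containing $K$ contains the linear span of $K$. The separation theorem completes the proof. □

**Proof of Theorem 4.8.** Taking $x'=-x$ and $y'=-y$ in (4.1) gives

$$\langle Cx,x\rangle+\langle Dy,y\rangle\ge4\langle x,y\rangle. \tag{4.10}$$

Choosing $y=tx$ with $t>0$ small shows that $C$ has a bounded inverse, and by symmetry so does $D$. Put $M=(C^{1/2}DC^{1/2})^{1/2}$. Composing $f$ and $g$ with $C^{-1/2}M^{1/2}$ turns both $C$ and $D$ into $M$. Then (4.10) with $y=x$ gives $M\ge2I$.

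Set $\Theta=(M^2-4I)^{1/2}$ and $\Lambda=\frac12(M+\Theta)\ge I$, so that

$$\Lambda+\Lambda^{-1}=M,\qquad\Lambda-\Lambda^{-1}=\Theta.$$

The operator (4.9) is $A=\Lambda P+\Lambda^{-1}(I-P)$. It satisfies $M-A=A^{-1}$, so it gives a splitting.

Conversely, let $(f_m)$ solve (4.4) with $h_m=q_M$ and $f_0(0)=0$. All $f_m$ and $f_m^*$ are finite, hence continuous.

*Step 1: the functions $\phi_m=f_m-q_{\Lambda^{-1}}$ are convex.* If $S$ is positive and invertible and $\psi$ is convex and continuous, then

$$(q_S-\psi)^*(y)=\sup_s\{q_{S^{-1}}(y+s)-\psi^*(s)\}.$$

Hence $(q_S-\psi)^*-q_{S^{-1}}$ is a supremum of affine functions.

Define $Q_0=0$ and $Q_{n+1}=(M-Q_n)^{-1}$. By the functional calculus, $Q_n$ increases strongly to $\Lambda^{-1}$. Since

$$f_{m+1}^*=q_{M-Q_n}-(f_m-q_{Q_n}),$$

induction on $n$ shows that $f_m-q_{Q_n}$ is convex for all $m$ and $n$. Let $n\to\infty$.

*Step 2: an equation for $\chi=\phi_0^*$.* We have $\phi_m=q_\Lambda-f_{m+1}^*$, and $f_{m+1}^*$ is the infimal convolution of $q_\Lambda$ and $\phi_{m+1}^*$. Therefore

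$$\phi_m(x)=\sup_s\{\langle x,\Lambda s\rangle-q_\Lambda(s)-\phi_{m+1}^*(s)\},$$

which means that $\phi_m^*(s)=q_{\Lambda^{-1}}(s)+\phi_{m+1}^*(\Lambda^{-1}s)$. Using this twice, with $\phi_2=\check\phi_0$, we get

$$\chi(s)=q_{\Lambda^{-1}+\Lambda^{-3}}(s)+\chi(-\Lambda^{-2}s). \tag{4.11}$$

Since $\inf\chi=-\phi_0(0)=0$, iteration gives

$$\chi(s)\ge\tfrac12\sum_{j\ge0}\langle\Lambda^{-2j-1}s,s\rangle.$$

Now $\sum_j\lambda^{-2j-1}$ equals $(\lambda-\lambda^{-1})^{-1}$ for $\lambda>1$ and is infinite for $\lambda=1$. By the spectral theorem, $\operatorname{Dom}\chi\subset\Theta^{1/2}H_0$, where $H_0=(\operatorname{Ker}\Theta)^\perp$.

*Step 3: conclusion.* On $H_0$, consider the proper lower semicontinuous function

$$\omega(v)=\chi(\Theta^{1/2}v)-\tfrac12\|v\|^2.$$

Because $\Theta(\Lambda^{-1}+\Lambda^{-3})=I-\Lambda^{-4}$, equation (4.11) becomes $\omega(v)=\omega(-\Lambda^{-2}v)$. Also $\Lambda^{-4n}v\to0$ for $v\in H_0$. Hence

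$$\omega(v)=\lim_n\chi(\Theta^{1/2}\Lambda^{-4n}v),$$

and $\omega$ is convex.

By Lemma 4.9, applied to $\Lambda^2$ on $H_0$, every nonempty sublevel set of $\omega$ is a subspace. For $v\in\operatorname{Dom}\omega$, the convex function $\omega$ is thus bounded above on $\mathbb Rv$, and so $\omega(v)=\omega(0)$. It follows that $\omega$ is constant on a closed subspace $K$ and infinite elsewhere. The constant is $\inf\chi=0$.

Since $\Lambda^2K=K$, the orthogonal projection $P$ of $H$ onto $K$ commutes with $\Lambda^2$, hence with $\Lambda$ and $M$. Finally,

$$\phi_0(x)=\sup_{v\in K}\big\{\langle\Theta^{1/2}x,v\rangle-\tfrac12\|v\|^2\big\}=q_{P\Theta}(x).$$

Thus $f=q_{\Lambda^{-1}+P\Theta}$, which is (4.9). □

**Corollary 4.10.** *Let $C,D$ be positive definite $n\times n$ matrices such that $CD$ has $n$ distinct eigenvalues, all greater than $4$. Then $(q_C,q_D)$ has exactly $2^n$ normalized splittings in $\Gamma_0(\mathbb R^n)$.*

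**Proof.** The matrix $M^2$ is similar to $CD$. So $\Theta$ is invertible, and exactly $2^n$ orthogonal projections commute with $M$. □

**Remark 4.11.** Theorem 4.8 depends on the minus sign in (1.3). Let $\lambda>1$. On $\mathbb R$, take $f(x)=\lambda x^2/2$ for $x\ge0$ and $f(x)=x^2/(2\lambda)$ for $x\le0$, and put $g=f^*$. Then $f+g$ and $f^*+g^*$ are quadratic, while $f$ is not.

**Remark 4.12.** The theorem does not extend to monotone operators. Let $\lambda>1$ and $c=\lambda+\lambda^{-1}$. Let $\vartheta:\mathbb R\to\mathbb R$ be $2$-Lipschitz, with $\vartheta(-\lambda^2t)=-\lambda^2\vartheta(t)$. A nonlinear example is $\vartheta(t)=\varepsilon t\sin(\pi\log|t|/\log\lambda)$ for small $\varepsilon>0$. On $\mathbb R^2$, set

$$Ax=\big(\lambda x_1,\ \lambda^{-1}x_2+\vartheta(x_1)\big),\qquad Bx=\big(\lambda^{-1}x_1,\ \lambda x_2-\vartheta(x_1)\big).$$

These maps are continuous, and they are monotone because $\lambda a^2+\lambda^{-1}b^2\ge2|ab|$. Hence they are maximal monotone. Moreover,

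$$A^{-1}y=\big(\lambda^{-1}y_1,\ \lambda y_2-\lambda\vartheta(y_1/\lambda)\big),\qquad\widetilde B^{-1}y=\big(\lambda y_1,\ \lambda^{-1}y_2+\lambda\vartheta(y_1/\lambda)\big).$$

So the linear pair $(cI,cI)$ has an infinite dimensional family of nonlinear splittings. By Theorem 4.8, none of these consists of subdifferentials.

## References

[1] W. N. Anderson, M. E. Mays, T. D. Morley, G. E. Trapp: The contraharmonic mean of HSD matrices, SIAM J. Algebraic Discrete Methods 8 (1987) 674–682.

[2] W. N. Anderson, T. D. Morley, G. E. Trapp: Positive solutions to $X=A-BX^{-1}B^*$, Linear Algebra Appl. 134 (1990) 53–62.

[3] H. Attouch, M. Théra: A general duality principle for the sum of two operators, J. Convex Anal. 3 (1996) 1–24.

[4] H. H. Bauschke, R. I. Boţ, W. L. Hare, W. M. Moursi: Attouch-Théra duality revisited: paramonotonicity and operator splitting, J. Approx. Theory 164 (2012) 1065–1084.

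[5] A. Brøndsted, R. T. Rockafellar: On the subdifferentiability of convex functions, Proc. Amer. Math. Soc. 16 (1965) 605–611.

[6] J. C. Engwerda, A. C. M. Ran, A. L. Rijkeboer: Necessary and sufficient conditions for the existence of a positive definite solution of the matrix equation $X+A^*X^{-1}A=Q$, Linear Algebra Appl. 186 (1993) 255–275.

[7] R. J. Gardner: Geometric Tomography, second edition, Cambridge University Press, 2006.

[8] Y. Lim: The inverse mean problem of geometric mean and contraharmonic means, Linear Algebra Appl. 408 (2005) 221–229.

[9] I. Molchanov: Continued fractions built from convex sets and convex functions, arXiv:1405.2779.

[10] G. Moroşanu: Second order difference equations of monotone type, Numer. Funct. Anal. Optim. 1 (1979) 441–450.

[11] R. T. Rockafellar: On the maximal monotonicity of subdifferential mappings, Pacific J. Math. 33 (1970) 209–216.

[12] E. C. Titchmarsh: The Theory of Functions, second edition, Oxford University Press, 1939.

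[13] J. C. Willems: Least squares stationary optimal control and the algebraic Riccati equation, IEEE Trans. Automat. Control 16 (1971) 621–634.

[14] E. Zeidler: Nonlinear Functional Analysis and its Applications II/B, Springer, 1990.
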